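# ATL$_{sc}$ against countably many strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model checking ATL with strategy contexts (ATL$_{sc}$) is decidable when all agents share the same partial observation, even if some strategy quantifiers carry a given memory bound. We study quantifiers that range over a countably infinite class instead, such as the finite-memory or the computable strategies. For finite deterministic two-agent parity games with uniform observation, we prove that an agent who can beat all finite-memory strategies of her opponent can beat any countable set of his strategies. Deciding whether she can is $\Pi^0_1$-complete, already for blind agents and co-Büchi objectives. It is decidable for Büchi objectives, and under perfect observation. For blind games, we then classify all prefixes of unrestricted and finite-memory quantifiers. Each is decidable or complete for a level of the arithmetical or analytical hierarchy, and every level occurs.

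## 1 Introduction

Games on graphs are a standard model for components that interact with an environment they do not control. The logic ATL [1] and its extension ATL$_{sc}$ [14] specify such systems by quantifying over the strategies of the agents. Under partial observation, model checking is undecidable already for ATL [9]. Laroussinie, Markey and Sangnier [15] proved that it is decidable for all of ATL$^*_{sc}$ when observation is *uniform*, that is, the same for every agent. They also remarked that quantifiers over memoryless or bounded-memory strategies can be added without losing decidability. Their theorem has since been extended to hierarchical instances [3, 4].

The environment is often itself a program, of unknown size. One then wants a single strategy that beats all finite-memory opponents, or all computable ones. Raju, Ehlers and Topcu [16] study opponents with a given memory bound. Vester [19] proves undecidability for coalitions of finite-memory agents with different observations. The closest earlier result is due to Bojańczyk, Daviaud, Guillon, Penelle and Sreejith [6]: monadic second-order logic (MSO) on $\omega$-words becomes undecidable when a quantifier over ultimately periodic sets is added. The finite-memory strategies of a blind agent are the ultimately periodic words, so this already rules out mixing finite-memory and unrestricted quantifiers freely. Their proof goes through the logic MSO+U. It does not determine which formulas are undecidable, how hard they are, or what happens for other classes of strategies.

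In this paper, we address these three questions.

- For two agents with uniform observation and a parity objective, the class of opponents is irrelevant. If the finite-memory strategies can be beaten, then so can any countable set (Theorem 7).
- The resulting decision problem is $\Pi^0_1$-complete (Corollary 8). Hardness holds for one fixed ATL$_{sc}$ formula on blind turn-based games. Under perfect observation the problem is decidable (Proposition 9), so here uniform observation does not preserve decidability.
- For blind games, we determine the exact degree of every prefix of unrestricted and finite-memory quantifiers (Theorem 13). The problem stays in $\Pi^0_1$, however many alternations there are, as long as the finite-memory quantifiers are all universal. It is $\Sigma^1_1$-complete for a prefix of length three. The same theorem classifies the prenex fragments of the logic of [6] with an MSO matrix.

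The upper bounds rest on a compactness lemma for countable conjunctions of $\omega$-regular objectives (Lemma 6). We borrow Reif's knowledge sets [17], Zielonka's analysis by largest priority [20], and Gold's identification by enumeration [10]. Playing against many runs at once also appears in population control [5] and in $\omega$-explorable automata [13], where the runs see the controller's letters. Our gap between Büchi and co-Büchi objectives, and our use of longer and longer rounds, have analogues for probabilistic automata [2].

## 2 Definitions

### 2.1 Game structures with uniform observation

**Definition 1.** A *uniform concurrent game structure with partial observation* (uniform CGSO) consists of finite sets $Q$ of states, $\mathrm{Agt}$ of agents, $M$ of moves and $O$ of observations, an initial state $q_0$, a transition table $\mathrm{Edg}\colon Q\times M^{\mathrm{Agt}}\to Q$, and a map $\mathrm{obs}\colon Q\to O$. It is *blind* if $|O|=1$. It has *perfect observation* if $\mathrm{obs}$ is injective.

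We sometimes give the agents different sets of moves. This is simulated by mapping a common set onto each of them.

A *strategy* is a function $f\colon O^*\to M$. One strategy per agent determines a play $q_0q_1\ldots$, in which the agent using $f$ plays $f(\mathrm{obs}(q_1)\cdots\mathrm{obs}(q_t))$ at time $t$. The *residual* of $f$ after $h\in O^*$ is the strategy $h^{-1}f\colon u\mapsto f(hu)$. A strategy has *finite memory* if it has finitely many residuals, that is, if a finite automaton computes it. We write $\mathrm{FM}$ for the set of these strategies.

An objective is a parity condition: states have priorities, and a play is *winning* if the largest priority seen infinitely often is even. Büchi objectives use priorities $\{1,2\}$ and co-Büchi objectives use $\{0,1\}$. LTL objectives reduce to parity objectives by a product with a deterministic automaton whose state is not observed.

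### 2.2 Strategy quantifiers over countable classes

The ATL$_{sc}$ quantifier $\langle a\rangle$ selects a strategy for agent $a$, which remains in force under the following quantifiers. We refer to [15] for the full logic, and only use *prenex* formulas. These quantify once over the strategy of each agent, and then state that the resulting play is winning. We write $\exists,\forall$ for unrestricted quantifiers and $\exists^f,\forall^f$ for quantifiers over $\mathrm{FM}$.

With two agents $a$ and $b$, a strategy $f$ of $a$ *beats* a set $K$ of strategies if the play of $(f,g)$ is winning for all $g\in K$.

**Definition 2.** A *countable class* $\mathcal K$ assigns to each pair $(O,M)$ a countable set of strategies that contains $\mathrm{FM}$. The problem $\mathrm{Beat}(\mathcal K)$ asks, given a two-agent uniform CGSO and a parity objective, whether some strategy of $a$ beats $\mathcal K$.

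The finite-memory, pushdown, polynomial-time and computable strategies all form countable classes. The strategy of $a$ is unrestricted.

**Example 3.** Two blind agents play bits, and $a$ wins if their bits agree at least once. No strategy of $a$ beats all strategies. But the countable set $\{y^0,y^1,\ldots\}$ is beaten by the word whose $t$-th bit is $y^t_t$.

In a blind game, strategies are $\omega$-words and $\mathrm{FM}$ is the set of ultimately periodic words. A blind game with $n$ agents and a parity objective is just a deterministic parity automaton over $M^n$. For a quantifier prefix $\pi$, model checking on blind games is therefore the following problem $\mathrm{MC}(\pi)$: given an $\omega$-regular relation $R$, is the sentence $\pi R$ true?

### 2.3 Classical results in brief

Completeness refers to many-one reductions. We use the following facts.

1. MSO-definable sets of $\omega$-words are effectively those recognized by deterministic parity automata. Their emptiness is decidable, and a nonempty one contains an ultimately periodic word [11].
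2. If two players alternately choose letters and the winning condition is $\omega$-regular, then one of them has a finite-memory winning strategy, and one can decide which [8].
3. Whether a finite set of tiles, with horizontal and vertical compatibility relations, admits a doubly periodic tiling of the plane is $\Sigma^0_1$-complete [12, 7].
4. The levels $\Sigma^1_m$ and $\Pi^1_m$ are closed under number quantifiers. We also use the standard complete problems for these levels and the arithmetical ones [18], recalled in Section 5.2.

## 3 A lower bound for blind games

Let $T$ be a nonempty set of tiles. For $u,v\in T^N$, write $u\to v$ if consecutive tiles of $v$ are horizontally compatible and each tile of $v$ fits on top of the corresponding tile of $u$.

We build a blind game $\mathcal C_T$. The moves of $a$ are the tiles, $\mathsf{check}$ and $\mathsf{reset}$. The moves of $b$ are the tiles and $\mathsf{challenge}$. The resets cut a play into *rounds*. Until $b$ challenges, the rules are as follows.

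- Each round starts in mode $\mathsf{test}$.
- When $a$ plays $\mathsf{check}$ in mode $\mathsf{test}$, let $u$ and $v$ be the words played by $a$ and $b$ strictly between the previous check or reset (or the start) and this step. If $u\to v$, the mode becomes $\mathsf{escaped}$. Otherwise, if $u=v$, it becomes $\mathsf{caught}$. Otherwise it remains $\mathsf{test}$.
- The modes $\mathsf{escaped}$ and $\mathsf{caught}$ last until the end of the round. If a round ends in a mode other than $\mathsf{caught}$, the first state of the next round is labeled $\mathsf{bad}$.

The first challenge of $b$ leads to a waiting state labeled $\mathsf{bad}$. The play stays there until the next reset, and then moves to an unlabeled sink.

Both $u=v$ and $u\to v$ can be tested on the fly, so $\mathcal C_T$ is finite. The objective of $a$ is to see $\mathsf{bad}$ finitely often.

**Theorem 4.** *If $T$ admits a doubly periodic tiling, then no strategy of $a$ beats $\mathrm{FM}$ in $\mathcal C_T$. Otherwise, every countable set of strategies is beaten by some strategy of $a$. Hence $\mathrm{Beat}(\mathcal K)$ is $\Pi^0_1$-hard for every countable class $\mathcal K$.*

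*Proof.* Suppose that there is a doubly periodic tiling. Its rows give periodic words $y^j\in T^\omega$, for $j\in\mathbb Z/r\mathbb Z$, such that $y^j[I]\to y^{j+1}[I]$ on every finite interval $I$. Fix a strategy of $a$. If it resets finitely often, $b$ wins by challenging after the last reset.

Otherwise, run it against all $r$ rows and consider one round. Suppose that some row is caught in this round, and let $y^j$ be caught earliest, on the interval $I$. Then $a$ has played $y^j[I]$, so $y^{j+1}$ either escapes at this check or has already escaped. Thus in every round some row is not caught. One of the rows therefore sees $\mathsf{bad}$ infinitely often.

Now suppose that there is no doubly periodic tiling, and let $N_k=|T|^k+1$. The relation $\to$ has no cycle of length at most $k$ on $T^{N_k}$. Indeed, if we stack the words of such a cycle, two columns are equal, and the part between them tiles a torus.

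Let $y^1,y^2,\ldots$ be the strategies to beat. In round $k$, agent $a$ considers those among $y^1,\ldots,y^k$ that never challenge. While some of them are in mode $\mathsf{test}$, she looks at the next $N_k$ letters of each such strategy. Among these at most $k$ words, some word $u$ has no $\to$-successor in the set. She plays $u$ followed by $\mathsf{check}$. None of these strategies escapes, and at least one is caught. When all are caught, she resets.

A strategy $y^i$ that never challenges is caught in every round $k\ge i$. One that challenges reaches the sink, since all rounds are finite. ∎

**Remark 5.** With a superscript for the range of a quantifier, the property used above is the fixed ATL$_{sc}$ formula
$$\langle a\rangle\,\neg\langle b\rangle^{\mathcal K}\,\mathbf G\,\langle\emptyset\rangle\,\mathbf F\,\mathsf{bad}.$$
The game can be made turn-based with two moves, by letting $a$ and then $b$ spell out their moves with a fixed number of bits. Countable sets decode to countable sets, and ultimately periodic words have ultimately periodic codes. Both halves of the proof therefore still apply.

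## 4 Model checking uniform CGSOs against countable classes

### 4.1 A compactness lemma

An *arena* is a directed graph, possibly with parallel edges, whose vertices form layers $V_0,V_1,\ldots$ of bounded size. Every edge goes from a layer to the next. Each edge carries a *tag*, from an arbitrary set, and for each $i\ge1$ an *$i$-label* from a finite alphabet $\Sigma_i$. At a vertex, Adam chooses the tag of some outgoing edge, and Eve chooses an outgoing edge with that tag. Eve loses at dead ends.

Let $L_i\subseteq\Sigma_i^\omega$ be $\omega$-regular. An infinite path *satisfies* $L_i$ if its sequence of $i$-labels is in $L_i$. We call $L_i$ *shift-invariant* if, for every infinite path of the arena, removing the first edge does not affect whether it satisfies $L_i$.

**Lemma 6.** *Let all $L_i$ be shift-invariant. Suppose that for every $k$, Eve can ensure $L_1,\ldots,L_k$ simultaneously from $v_0$. Then every strategy $\tau$ of Adam has an infinite outcome from $v_0$ that satisfies all $L_i$.*

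*Proof.* We start with an observation. Let $H$ be an arena in which the $L_i$ are shift-invariant, and let $D$ be a set of its vertices. Let $Z_k$ be the set of vertices from which Eve can ensure $L_1,\ldots,L_k$ without ever visiting $D$. By shift-invariance, a vertex outside $D$ that is not a dead end lies in $Z_k$ exactly when each of its tags is carried by an edge into $Z_k$.

Hence every vertex of $Z_k\setminus Z_{k+1}$ has a successor in $Z_k\setminus Z_{k+1}$: take a tag with no edge into $Z_{k+1}$, and an edge with that tag into $Z_k$. So every nonempty difference $Z_k\setminus Z_{k+1}$ meets all late layers. The differences are disjoint and the layers have bounded size. Thus $Z_k$ is eventually equal to a fixed set $Z(H,D)$.

Call an arena *good* if Eve can ensure $L_1,\ldots,L_k$ from each of its vertices, for each $k$. The subarena induced by $Z(H,D)$ is good, because for large $k$ a strategy witnessing membership in $Z_k$ never leaves $Z_k$. Every vertex of this subarena keeps all its tags.

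We now build the outcome in stages. We maintain a finite outcome $h$ of $\tau$, and a good arena $H$ whose paths project onto paths of the original arena. The path $h$ ends at a current vertex $v$ of $H$, and:

$(*)$ whenever $h$ is prolonged inside $H$ in accordance with $\tau$, the next tag chosen by $\tau$ is available in $H$.

Initially $h$ is empty, and $H$ is obtained from the original arena by the observation with $D=\emptyset$.

Let $\mathcal A_i$ be a deterministic parity automaton for $L_i$. Stage $s\ge1$ treats an index $i\le s$, and each index is treated infinitely often. We first replace $H$ by its product with $\mathcal A_s$, started in its initial state at $v$. We then keep only the vertices and edges that occur in prolongations of $h$ in accordance with $\tau$. If an edge is kept, so are all edges with the same source and tag. By $(*)$, no dead end appears. Only Adam has lost options, so $H$ is still good, and $(*)$ still holds.

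Let $d$ be the largest $\mathcal A_i$-priority of a vertex of $H$, and let $D$ be the set of vertices with this priority.

- If $d$ is even, we prolong $h$ by at least one edge, passing through $D$.
- If $d$ is odd, take $k\ge i$ and a strategy of Eve ensuring $L_1,\ldots,L_k$ from $v$. Some finite outcome of this strategy admits no later visit to $D$. Otherwise some outcome would visit $D$ infinitely often and violate $L_i$. So $Z_k\ne\emptyset$ for all large $k$, and $Z(H,D)\neq\emptyset$. We prolong $h$ to a vertex of $Z(H,D)$ and restrict $H$ to that set.

Both prolongations can be made in accordance with $\tau$, since every remaining vertex is reachable in this way. Both preserve goodness and $(*)$.

Fix $i$. Over the stages that treat $i$, the value $d$ never increases, and it decreases after each stage where it is odd. It is therefore eventually constant and even. From then on, the path sees no larger $\mathcal A_i$-priority and sees $d$ infinitely often. So the limit path is infinite and satisfies $L_i$. ∎

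### 4.2 From finite memory to countable sets

Fix a two-agent uniform CGSO with a parity objective. For $B\subseteq Q$, $m\in M$ and $o\in O$, let
$$\mathrm{post}(B,m,o)=\{\mathrm{Edg}(q,m,m')\mid q\in B,\ m'\in M\}\cap\mathrm{obs}^{-1}(o).$$
Given a family $W\subseteq2^Q$, the move $m$ is *safe* at $B$ if $\mathrm{post}(B,m,o)\in W$ for all $o$.

A set $B$, moves $x=x_0x_1\ldots$ of $a$, and observations $o=o_1o_2\ldots$ determine sets $B_0=B$ and $B_{t+1}=\mathrm{post}(B_t,x_t,o_{t+1})$. For $y\in M^\omega$, a *$y$-thread* is a sequence of states $(r_t)_{t\ge s}$, for some $s\geq 0$, such that $r_s\in B_s$ and, for all $t\ge s$,
$$r_{t+1}=\mathrm{Edg}(r_t,x_t,y_t)\qquad\text{and}\qquad \mathrm{obs}(r_{t+1})=o_{t+1}.$$
For $q\in B$, we say that $x$ is a *$k$-answer* to $(o,y^1,\ldots,y^k)$ from $(q,B)$ if:

- **(A1)** each $x_t$ is safe at $B_t$;
- **(A2)** there is a $y^1$-thread that starts in $q$ at time $0$;
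- **(A3)** every $y^i$-thread, for $i\le k$, is winning.

In the game $G_k(W,q,B)$, at each time $t$ Adam chooses $(y^1_t,\ldots,y^k_t)$ and then Eve chooses $o_{t+1}$. Eve wins if the resulting sequence has a $k$-answer from $(q,B)$. This condition is MSO-definable, so the winner is computable.

**Theorem 7.** *In a two-agent uniform CGSO with a parity objective, the following are equivalent.*

1. *Some strategy of $a$ beats $\mathrm{FM}$.*
2. *There is a family $W$ containing $\{q_0\}$ such that Eve wins $G_k(W,q,B)$ for all $k\ge1$, $B\in W$ and $q\in B$.*
3. *Every countable set of strategies is beaten by some strategy of $a$.*

*Proof.* Since $\mathrm{FM}$ is countable, (3) implies (1).

**(1) implies (2).** Say that $f$ *witnesses* $B$ if it beats $\mathrm{FM}$ from every state of $B$. Let $W$ be the family of sets that have a witness. It contains $\{q_0\}$.

If $f$ witnesses $B$ and $o\in O$, then $o^{-1}f$ witnesses $\mathrm{post}(B,f(\varepsilon),o)$. Indeed, let $q'=\mathrm{Edg}(q,f(\varepsilon),m')$ be in this set, with $q\in B$, and let $g\in\mathrm{FM}$. The strategy that plays $m'$ and then follows $g$ has finite memory. Its play against $f$ from $q$ consists of $q$ followed by the play of $(o^{-1}f,g)$ from $q'$.

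Suppose that Adam wins $G_k(W,q,B)$, where $f$ witnesses $B$. He then wins with finite memory, and the components of his strategy are strategies $g_1,\ldots,g_k\in\mathrm{FM}$. Play $f$ against $g_1$ from $q$. Let $o$ be the resulting observations, let $x$ be the moves of $f$, and put $y^i_t=g_i(o_1\cdots o_t)$.

By the previous paragraph, the residual of $f$ after $o_1\cdots o_t$ witnesses $B_t$, and its first move is safe. This gives (A1). The play itself gives (A2). A $y^i$-thread starting at time $s$ is the play, from a state of $B_s$, of the residuals of $f$ and $g_i$ after $o_1\cdots o_s$. This gives (A3). So Eve defeats Adam's strategy by playing $o$, a contradiction.

**(2) implies (3).** We first prove the following claim.

*Let $B\in W$ and $q\in B$, and let $g_1,g_2,\ldots$ be any strategies. There are $o$ and $x$ such that, with $y^i_t=g_i(o_1\cdots o_t)$, the word $x$ is a $k$-answer from $(q,B)$ for all $k$.*

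We call such a pair $(o,x)$ a *plan*. For pairs $c=(r,A)$ and $c'=(r',A')$ with $r\in A\subseteq Q$, write $c\xrightarrow{m,m',o'}c'$ if $m$ is safe at $A$ and
$$r'=\mathrm{Edg}(r,m,m'),\qquad \mathrm{obs}(r')=o',\qquad A'=\mathrm{post}(A,m,o').$$
A thread starting at time $0$ continues as a thread starting at time $1$, and parity conditions ignore finite prefixes. Hence:

$(\dagger)$ $x$ is a $k$-answer from $c$ if, and only if, $c\xrightarrow{x_0,y^1_0,o_1}c'$ for a (unique) pair $c'$ from which the tail of $x$ is a $k$-answer to the tail of $(o,y^1,\ldots,y^k)$.

We apply Lemma 6 twice, first to find $o$ and then to find $x$.

The first arena has vertices $(t,P)$, where $P$ is a set of pairs. Its tags are the sequences of moves $(m^1,m^2,\ldots)$. For each tag and each $o'\in O$, there is an edge from $(t,P)$ to $(t+1,P')$, where
$$P'=\{c'\mid c\xrightarrow{m,m^1,o'}c'\text{ for some }c\in P\text{ and }m\in M\}.$$
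Its $k$-label is $(P,o',m^1,\ldots,m^k)$. The language $L_k$ says that a $k$-answer exists from some pair of the first set $P$. It is shift-invariant by $(\dagger)$. From $(0,\{(q,B)\})$, Eve ensures $L_1,\ldots,L_k$ by playing as in $G_k(W,q,B)$. The strategies $g_i$ together form a strategy of Adam. Lemma 6 thus gives one sequence $o$ for which a $k$-answer exists for every $k$.

Fix this $o$ and the corresponding words $y^i$. The second arena has vertices $(t,c)$ and a single tag. It has an edge from $(t,c)$ to $(t+1,c')$ for each $m$ such that $c\xrightarrow{m,y^1_t,o_{t+1}}c'$. The $k$-label of this edge is $(c,m,o_{t+1},y^1_t,\ldots,y^k_t)$. Now $L_k$ says that the moves $m$ form a $k$-answer from the first pair. It is again shift-invariant by $(\dagger)$. For each $k$, some path from $(0,(q,B))$ satisfies $L_1,\ldots,L_k$. Lemma 6 gives a path satisfying all of them, which proves the claim.

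Now let $K=\{g_1,g_2,\ldots\}$. We define $f$ by induction on the observed history $h$. The moves already chosen along $h$ determine a set $B(h)$, obtained by iterating $\mathrm{post}$ from $\{q_0\}$. Call $g_i$ *consistent* with $h$ if it produces the observations $h$ against these moves.

At the start, and whenever the observations depart from the current plan, $a$ makes a new plan. She takes the least $i$ such that $g_i$ is consistent with $h$; if there is none, she plays arbitrarily from then on. Let $q\in B(h)$ be the state reached against $g_i$. She applies the claim to $(q,B(h))$ and the sequence
$$h^{-1}g_i,\ h^{-1}g_1,\ h^{-1}g_2,\ \ldots$$
She then plays $x$ for as long as the observations follow $o$. By (A1), $B(h)\in W$ whenever a new plan is needed.

By (A2), the strategy $g_i$ would produce exactly the planned observations. A departure therefore makes $g_i$ inconsistent, and the chosen indices increase strictly. Suppose that $b$ uses $g_j$. This strategy is always consistent, so at most $j$ plans are made, and the last one is followed forever. From then on, the play is a thread for the word produced by the residual of $g_j$. It is winning by (A3). ∎

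There are finitely many families $W$, and each game $G_k$ is decidable. So condition (2) is $\Pi^0_1$. Together with Section 3, this gives:

**Corollary 8.** *The problem $\mathrm{Beat}(\mathcal K)$ is the same for all countable classes $\mathcal K$, and it is $\Pi^0_1$-complete. It remains so for blind turn-based games with two moves and a co-Büchi objective.*

### 4.3 Restriction to visible or Büchi objectives

An objective is *visible* if the priority of a state depends only on its observation. Under perfect observation, every objective is visible.

**Proposition 9.** *For every countable class $\mathcal K$, the problem $\mathrm{Beat}(\mathcal K)$ is decidable for visible parity objectives and for Büchi objectives.*

*Proof.* We show that in both cases it suffices to check condition (2) for $k=1$.

For a visible objective, all threads eventually see the same priorities, namely those determined by $o$. By (A2), a $1$-answer is then a $k$-answer for all $k$.

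For a Büchi objective, let $K=\{g_1,g_2,\ldots\}$. Agent $a$ goes through the indices, each infinitely often, and skips those that are inconsistent with the current history $h$. For a consistent index $i$, let $q$ be the state reached against $g_i$. Eve's winning strategy in $G_1(W,q,B(h))$, played against $h^{-1}g_i$, gives a sequence $o$ with a $1$-answer $x$. Agent $a$ follows $x$ until the observations depart from $o$, or until the thread from $q$ next visits priority $2$.

Each turn is finite, and $B(h)$ stays in $W$. Against $g_j$, every turn of the index $j$ produces a visit to priority $2$. ∎

## 5 Quantifier prefixes on blind games

We now turn to the problems $\mathrm{MC}(\pi)$. Variables range over $\omega$-words, and formulas may have free variables.

### 5.1 Universal finite-memory quantifiers

Let $U_k$ be the set of ultimately periodic words with period at most $k$. It is $\omega$-regular, and $uy\in U_k$ if, and only if, $y\in U_k$. Let $\varphi=\pi R$, where $\pi$ does not contain $\exists^f$. Let $\varphi_k$ be obtained from $\varphi$ by restricting every $\forall^f$ to $U_k$. Then $\varphi_k$ is MSO-definable, and $\varphi_{k+1}$ implies $\varphi_k$.

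**Proposition 10.** *If $\pi$ does not contain $\exists^f$, then $\varphi$ is equivalent to $\bigwedge_k\varphi_k$, for all values of the free variables.*

*Proof.* Say that a deterministic finite automaton $\mathcal D$, with all states reachable, *tracks* a language $X$ if the residual $u^{-1}X$ depends only on the state $d$ reached on $u$. We then write $X_d$ for this residual.

We first show that one automaton tracks all the $\varphi_k$. The relation $R$ is tracked by its parity automaton. Suppose that $\mathcal D$ tracks $X$. Let $X'=\{w\mid \mathsf Q y\in U.\ (w,y)\in X\}$, where $\mathsf Q\in\{\exists,\forall\}$ and $U$ is $M^\omega$ or $U_k$. Let $\mathcal D'(u)$ be the set of states that $\mathcal D$ reaches on $u$ paired with any word of the same length. Then
$$uw\in X'\iff \mathsf Q d\in\mathcal D'(u).\ \mathsf Q y\in U.\ (w,y)\in X_d .$$
So the subset automaton $\mathcal D'$ tracks $X'$, and it does not depend on $k$.

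We now prove the equivalence by induction on $\pi$. The quantifier $\forall$ commutes with conjunctions. The case of $\forall^f$ holds because the sets $U_k$ increase to $\mathrm{FM}$ while the $\varphi_k$ decrease.

For $\exists$, fix $w$ such that $\exists y.\,\varphi_k(w,y)$ holds for all $k$. We need one $y$ for all $k$. Let $\mathcal D$ track all the $\varphi_k$. Consider the single-tag arena with vertices $(t,d)$. For each $m\in M$, it has an edge from $(t,d)$ to the next layer that follows the transition of $\mathcal D$ on $(w_t,m)$ and is labeled $(d,w_t,m)$. Let $L_k$ say that the letters read form a word of the residual of $\varphi_k$ at the first state $d$. These languages are shift-invariant, and Lemma 6 gives the required $y$. ∎

Such a formula $\varphi$ thus defines an arithmetical relation on $\omega$-words. On ultimately periodic arguments, it defines a $\Pi^0_1$ relation. Both bounds are uniform in $R$.

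### 5.2 Lower bounds

For $w\in\Gamma^\omega$ and $S\subseteq\mathbb N$, let $\mathrm{Lim}(w,S)$ be the set of words $\alpha\in\Gamma^\omega$ such that each prefix of $\alpha$ occurs in $w$ starting at infinitely many positions of $S$. By König's lemma, this set is nonempty when $S$ is infinite.

**Lemma 11.** *Let $C\subseteq\Gamma^\omega$. The property $\mathrm{Lim}(w,S)\cap C\neq\emptyset$ is definable*

1. *in the form $\exists x\,\forall^fy\;R$, if $C$ is $\Pi^0_1$;*
2. *in the form $\exists x\,\forall^fy\,\exists^fz\;R$, if $C$ is $\Sigma^1_1$.*

*The $\omega$-regular relation $R$ is computable from an index of $C$.*

*Proof.* There is a Turing machine that has an infinite run on $\alpha$ exactly when $\alpha\in C$. In case 1 it is deterministic. In case 2 it may guess natural numbers during its run. We let it use one tape, with $\alpha$ on a read-only track.

A *configuration* is a nonempty word over $\Gamma\times\Delta$. It describes an initial segment of the tape, where $\Delta$ holds the work track, the head and the control state. Initial configurations have length one. Write $c\vdash c'$ if $c'$ results from $c$ by one step, with one fresh cell appended whose $\Gamma$-letter is arbitrary. For a guessing step, any positive number of fresh cells is appended instead, marked so as to spell the guess in unary.

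The relation $\vdash$ is recognized by a finite automaton reading $c$ and $c'$ in parallel. Moreover, $\alpha\in C$ exactly when there is a sequence $c_0\vdash c_1\vdash\cdots$, with $c_0$ initial, whose $\Gamma$-tracks are prefixes of $\alpha$.

We use $\omega$-words over $\Gamma\times\Delta$ whose positions may carry the marks *begin* and *end*. If position $t$ of such a word $p$ is marked *begin*, let $p\langle t\rangle$ be the factor from $t$ to the first *end* at or after $t$, without its marks. In all other cases $p\langle t\rangle$ is undefined, and statements about it are false. The variables $y$ and $z$ are words of this kind. The variable $x$ supplies a $\Delta$-track and marks, and we put $p=(w,x)$. The relation $R$ is the following MSO property.

- **(R1)** All *begin* marks of $x$ lie in $S$, and $p\langle t\rangle$ is initial for infinitely many $t$.
- **(R2)** If $y\langle t\rangle=p\langle t\rangle$ for infinitely many $t$, then there are infinitely many $t$ such that $y\langle t\rangle\vdash p\langle t\rangle$ and, in case 2, also $z\langle t\rangle=p\langle t\rangle$.

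Suppose that $x$ satisfies the formula. Call $c$ *recurring* if $p\langle t\rangle=c$ for infinitely many $t$. By (R1), some initial configuration is recurring.

Let $c$ be recurring. Infinitely many of its occurrences start in the same residue class modulo $|c|$. Let $y$ consist of marked copies of $c$ starting at the positions of this class. By (R2), $c\vdash p\langle t\rangle$ for infinitely many $t$. The configurations so obtained have bounded length: in case 1 their length is $|c|+1$, and in case 2 they have the form $z\langle t\rangle$ for an ultimately periodic $z$. So some successor of $c$ is recurring. We obtain an infinite run of recurring configurations, whose $\Gamma$-tracks converge to a word of $\mathrm{Lim}(w,S)\cap C$.

Conversely, let $\alpha\in\mathrm{Lim}(w,S)\cap C$, with run $c_0\vdash c_1\vdash\cdots$. Choose $t_1<t_2<\cdots$ in $S$ such that the suffixes of $w$ at $t_j$ converge to $\alpha$. By diagonal extraction, we may assume that $t_j\bmod n$ is eventually constant for every $n$. Let $e_1,e_2,\ldots$ list every natural number infinitely often. After a further extraction, the $\Gamma$-track of $c_{e_j}$ occurs in $w$ at $t_j$, and $t_{j+1}\ge t_j+|c_{e_j}|$. Choose $x$ so that $p\langle t_j\rangle=c_{e_j}$, with no other marks. Then (R1) holds.

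An ultimately periodic word $y$ has the same suffix at $t_j$ for all large $j$. If it satisfies the premise of (R2), there is therefore an $e$ such that $y\langle t_j\rangle=c_e$ for all large $j$. Then $y\langle t_j\rangle\vdash p\langle t_j\rangle$ for all large $j$ with $e_j=e+1$. In case 2, let $z$ consist of marked copies of $c_{e+1}$, starting in the eventual residue class of $t_j$ modulo $|c_{e+1}|$. Thus (R2) holds. ∎

**Proposition 12.** *Let $m\ge1$, and let $\mathsf Q_1,\ldots,\mathsf Q_m\in\{\exists,\forall\}$ alternate, with $\mathsf Q_m=\exists$. Let $\Xi$ stand for $\Sigma$ if $\mathsf Q_1=\exists$, and for $\Pi$ otherwise. Then*

1. *$\mathrm{MC}(\mathsf Q_1^f\cdots\mathsf Q_m^f\,\exists\,\forall^f)$ is $\Xi^0_{m+1}$-hard;*
2. *$\mathrm{MC}(\mathsf Q_1\cdots\mathsf Q_m\,\forall^f\exists^f)$ is $\Xi^1_m$-hard.*

*Proof.* We view prenex sentences as finite games between an existential and a universal player. We restrict quantifiers by $\omega$-regular guards, which can be moved into $R$.

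(1) Truth of sentences $\mathsf Q_1n_1\cdots\mathsf Q_mn_m\,P(n_1,\ldots,n_m)$, with $P\in\Pi^0_1$, is $\Xi^0_{m+1}$-complete. The bounded version
$$P'(N_1,\ldots,N_m)\ =\ \mathsf Q_1n_1\le N_1\ \cdots\ \mathsf Q_mn_m\le N_m.\ P(n_1,\ldots,n_m)$$
is again $\Pi^0_1$. A *gap of size $N$* is a factor $10^N1$. Let $C$ be the set of tuples $(\alpha_1,\ldots,\alpha_m)$ of binary words such that, if every $\alpha_i$ has a gap, the sizes of their first gaps satisfy $P'$. This set is $\Pi^0_1$. Consider the sentence
$$\mathsf Q_1^fw_1\cdots\mathsf Q_m^fw_m.\quad\mathrm{Lim}((w_1,\ldots,w_m),\mathbb N)\cap C\ne\emptyset,$$
where each $w_i$ must contain infinitely many $1$s. By Lemma 11, it has the required prefix.

Each $w_i$ is ultimately periodic, so its gaps are bounded. In any limit tuple, each $\alpha_i$ thus has a first gap, and this gap is also a gap of $w_i$.

Consider the player who wins the original sentence. At her turn $i$, she plays $w_i=(10^{N_i})^\omega$. Here $N_i$ bounds all values that her winning strategy gives to $n_i$ when each earlier $n_j$ is at most the largest gap size of $w_j$. For every limit tuple, her strategy then respects the bounds in $P'$ and wins the bounded game. So all limit tuples lie in $C$ if she is the existential player, and none does otherwise. The two sentences are equivalent.

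(2) Truth of sentences $\mathsf Q_1\alpha_1\cdots\mathsf Q_{m-1}\alpha_{m-1}.\ (\alpha_1,\ldots,\alpha_{m-1})\in C$, with binary words $\alpha_i$ and $C\in\Sigma^1_1$, is $\Xi^1_m$-complete. For $m=1$, the empty tuple is read as a word over a one-letter alphabet. Consider the sentence
$$\mathsf Q_1(w_1,S_1)\cdots\mathsf Q_{m-1}(w_{m-1},S_{m-1}).\quad\mathrm{Lim}((w_1,\ldots,w_{m-1}),S_{m-1})\cap C\neq\emptyset,$$
where $S_0=\mathbb N$ and each $S_i$ must be an infinite subset of $S_{i-1}$. By Lemma 11, it has the required prefix.

The winner of the original sentence plays as follows at her turn $i$. She chooses $S_i$ so that the distances between its consecutive elements tend to infinity, and so that the suffixes of $(w_1,\ldots,w_{i-1})$ converge along $S_i$. Their limit $(\alpha_1,\ldots,\alpha_{i-1})$ agrees with the components that she fixed at earlier turns. Let $\alpha_i$ be the reply of her winning strategy. She lets $w_i$ spell a prefix of $\alpha_i$ from each position of $S_i$ up to the next.

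At the end, every limit tuple is a play of her winning strategy. So the two sentences are equivalent. ∎

### 5.3 The classification

A prefix without finite-memory quantifiers gives a decidable problem. For any other prefix, we may assume by negation that the last finite-memory quantifier is $\forall^f$; negation exchanges $\Sigma$ and $\Pi$. The quantifiers after it can be absorbed into $R$. So it suffices to treat prefixes that end with $\forall^f$.

Write such a prefix as $\pi=\pi_1\pi_2\pi_3$, where $\pi_3$ is the longest suffix without $\exists^f$, and $\pi_2$ is the longest suffix of the rest that uses only $\exists$ and $\exists^f$. A *block* is a maximal sequence of consecutive quantifiers of the same polarity.

**Theorem 13.** *Let $\pi=\pi_1\pi_2\pi_3$ end with $\forall^f$. On blind games, the following holds.*

1. *Suppose that $\pi_1$ contains an unrestricted quantifier. Let the subsequence of unrestricted quantifiers of $\pi_1$ have $m$ blocks. Then $\mathrm{MC}(\pi)$ is $\Sigma^1_m$-complete if the first block is existential, and $\Pi^1_m$-complete otherwise.*
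2. *Suppose that $\pi_1$ contains no unrestricted quantifier, and that $\pi_2\pi_3$ contains an unrestricted $\exists$. Let the subsequence of finite-memory quantifiers of $\pi$ have $m$ blocks. Then $\mathrm{MC}(\pi)$ is $\Sigma^0_m$-complete if the first block is existential, and $\Pi^0_m$-complete otherwise.*
3. *In all other cases, $\mathrm{MC}(\pi)$ is decidable.*

*Proof.* Adjacent existential quantifiers commute, so we may move the unrestricted quantifiers of $\pi_2$ to its end. Then $\pi_2\pi_3$ consists of some quantifiers $\exists^f$, followed by a prefix to which Proposition 10 applies. Finite-memory quantifiers are number quantifiers. Also, lower bounds pass from a subsequence of a prefix to the whole prefix, by adding dummy variables.

In case 1, the formula $\pi_2\pi_3R$ is arithmetical, which gives the upper bound. For hardness, note that $\pi_2$ contains $\exists^f$ and that $\pi_1$ ends with a universal quantifier. If the last unrestricted quantifier of $\pi_1$ is $\exists$, it is thus followed by $\forall^f$ and later by $\exists^f$. If it is $\forall$, it is followed by $\exists^f$ and later by $\forall^f$. We apply Proposition 12(2) or its dual.

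In case 2, the formula consists of number quantifiers followed by a $\Pi^0_1$ relation. These quantifiers form $m-1$ blocks, the last of which is existential if $m\ge 2$. This gives the upper bound. Hardness follows from Theorem 4 if $m=1$, and from Proposition 12(1) otherwise.

In case 3, all unrestricted quantifiers lie in $\pi_3$, which is purely universal. We move them to the end and absorb them into $R$. We then remove the superscripts $f$ one at a time, from the inside out. At each step the outer variables are ultimately periodic. The set of witnesses or counterexamples is therefore $\omega$-regular, and contains an ultimately periodic word if it is nonempty. We obtain an equivalent MSO sentence. ∎

Some instances are listed below.

| Prefix | Model checking on blind games |
|---|---|
| $\exists^f\,\forall^f\,\exists\,\forall$ | decidable |
| $\exists\,\forall^f$ and $\forall\,\exists\,\forall^f\,\exists\,\forall^f$ | $\Pi^0_1$-complete |
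| $\exists^f\,\exists\,\forall^f$ | $\Sigma^0_2$-complete |
| $\exists\,\forall^f\,\exists^f$ | $\Sigma^1_1$-complete |
| $\exists\,\forall\,\exists^f\,\forall^f$ | $\Sigma^1_2$-complete |

**Remark 14.** The reductions of Proposition 12 are uniform in $m$, and the semantics of ATL$^*_{sc}$ can be written in second-order arithmetic. Model checking ATL$^*_{sc}$ with both unrestricted and finite-memory quantifiers over uniform CGSOs is therefore equivalent to truth in second-order arithmetic.

## 6 Conclusion

Decidability of ATL$_{sc}$ under uniform observation does not extend from opponents with a given memory bound to any countable class that contains the finite-memory strategies. For two agents and parity objectives, all these classes give the same $\Pi^0_1$-complete problem. For blind games, we have determined the degree of every prefix of unrestricted and finite-memory quantifiers.

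Two questions remain open. We do not know whether statements (1) and (3) of Theorem 7 stay equivalent when the agents have different observations. The lower bounds of Theorem 13 apply to uniform CGSOs in general, but we have proved its upper bounds only for blind ones.
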